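\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\def\vs{\vskip 0.2cm}
\def\n{\noindent}
\def\Cum{{\rm Cum}}
\def\Aut{{\rm Aut}\,}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Enumeration of tree-type diagrams of arbitrary defect\footnote{{\bf MSC: 05A15, 05A16, 05C30, 05C80}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting $k$-th cumulant of the number of $q$-step walks in the Erd\H os-R\'enyi graph of mean degree $c$ is a polynomial in $c$. Its coefficients count tree-type diagrams glued from $k$ oriented chains of $q\ge2$ edges, and the leading one was found by Khorunzhiy. We count the diagrams with $m=(q-1)k+1-r$ edges for every defect $r\ge0$. For given $r$, the exact formula involves a finite list of kernels that depends neither on $k$ nor on $q$. We write it out for $r\le2$ and extend it to chains of unequal lengths. For fixed $q$, $k\to\infty$ and $r=o(\sqrt k)$, the number of diagrams is asymptotic to $2^{k-1}q^km^{k+r-2}/r!$. Up to an explicit bounded factor, this remains true below a sharp threshold $r\sim C_q\sqrt k$, and it fails above it. We also find logarithmic asymptotics for larger $r$, provided $r/k$ stays away from $q-1$.
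\end{abstract}

{\it Key words:} walks on trees, cumulants, kernels, asymptotic enumeration

\section{Sparse random graphs, walks and the defect of a diagram}

Let $A$ be the adjacency matrix of the random graph on $n$ vertices whose edges are present independently with probability $c/n$. The number of its $q$-step walks is
$$
Y_n^{(q)}=\sum_{i,j=1}^n (A^q)_{ij}. \eqno(1)
$$
The cumulants of (1) are described by the following diagrams \cite{K08}.

Take $k$ numbered oriented chains, each with $q$ edges. We call these edges {\it steps}, and the inner vertices of the chains {\it corners}. A {\it diagram} is obtained by dividing the steps into groups and gluing the steps of each group together, in the same or in opposite directions. Each group becomes one {\it edge} of the resulting graph $G$, and the size of the group is the {\it multiplicity} of this edge. The {\it incidence graph} $I$ is the bipartite multigraph whose nodes are the chains and the edges, each step being an arc that joins its chain to its edge. The diagram is {\it connected} if $I$ is connected. It is of {\it tree type} if, in addition, $G$ is a tree.

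If a connected diagram has $m$ edges, then the cycle rank of $I$ equals
$$
r=(q-1)k+1-m. \eqno(2)
$$
We call $r$ the {\it defect} and denote by $N_{k,r}=N^{(q)}_{k,r}$ the number of tree-type diagrams of defect $r$. For fixed $c$ one has (see the Appendix)
$$
\lim_{n\to\infty}\frac1n\,\Cum_k\big(Y_n^{(q)}\big)=\sum_{r=0}^{(q-1)k}N_{k,r}\,c^{(q-1)k+1-r}. \eqno(3)
$$

The main theorem of Khorunzhiy's paper \cite{K22} counts the diagrams for which $I$ is a tree. With the $2^{k-1}$ choices of directions included, it says that
$$
N_{k,0}=2^{k-1}q^k\big((q-1)k+1\big)^{k-2}. \eqno(4)
$$
The lower coefficients of (3) are considered in the later paper \cite{K24}. Expression (2.13) there is a sum over $k$ separately folded chains joined along single edges in the pattern of a tree. Such diagrams do not exhaust the family, because two chains may share several edges and several chains may close up around a vertex. For $k=q=2$ they give the coefficients $8,8,2$ (cf. \cite[(2.20)]{K24}), whereas the limit (3) is $8c^3+10c^2+2c$.

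Our main result determines all the numbers $N_{k,r}$. Given $k$ and $r$, let $m$ be as in (2). Write $(k)_p=k(k-1)\cdots(k-p+1)$ and put
$$
y=\frac{x}{1-x},\qquad M=\frac{qm}{q-1},\qquad
\Big\la\sum_{p\ge0}f_px^p\Big\ra=\sum_{p=0}^k f_p\,\frac{(k)_p}{M^p}. \eqno(5)
$$

\vs
{\bf Theorem 1.} {\it Let $q\ge2$. For all $k\ge1$ and $0\le r\le(q-1)k$,
$$
N_{k,r}=2^{k-1}q^km^{k-2}\ \Big\la [u^r]\exp\Big\{m\sum_{j\ge1}R_j(y)\,u^j\Big\}\Big\ra, \eqno(6)
$$
where $R_j$ is a polynomial of degree at most $3j-2$ that does not depend on $k$ and $r$. Namely, $R_1=(q-1)y$ and
$$
R_j=2(q-1)\,y(1+y)B_j'(y)-2(j-1)B_j(y),\qquad j\ge2, \eqno(7)
$$
with $B_j$ given by the finite sum (16) below. Consequently, for each $q$ and $r$ there are polynomials $U_r$, $V_r$ such that
$$
N_{k,r}=2^{k-1}q^km^{k-2}\Big(U_r(k)+V_r(k)\sum_{p=1}^k\frac{(k)_p}{M^p}\Big). \eqno(8)
$$
In particular,
$$
N_{k,1}=2^{k-1}(q-1)^k\,(k-1)!\,\sum_{i=0}^{k-1}\frac{(qk)^i}{i!}, \eqno(9)
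$$
and $N_{k,2}=2^{k-1}q^km^{k-1}\big\la R_2+\frac m2(q-1)^2y^2\big\ra$, where
$$
B_2=\frac{y^3}{12}+\frac{q-2}{4}\,y(1+y)+\frac{(q-2)^2}{4(q-1)^2}\,y^2+\frac{\max(q-3,0)}{2(q-1)}\,y. \eqno(10)
$$
Remark.} For $r=0$ the bracket in (6) equals 1, which gives (4).

\vs
Theorem 1 is proved in Section 2. In Section 3 we use it to study a defect that grows with $k$, for fixed $q$. Formula (4) then extends to
$$
N_{k,r}\sim 2^{k-1}q^k\,\frac{m^{k+r-2}}{r!},\qquad r=o(\sqrt k),
$$
and we locate the threshold of order $\sqrt k$ at which this order of growth changes. Section 4 gives the exact formula for chains of arbitrary lengths.

\section{Primes, cores and kernels of tree-type diagrams}

The proof combines two classical ideas. The first is to assemble a connected graph from its blocks, as in the Mayer theory \cite{Hu}; Pr\"ufer codes for such assemblies are given in \cite{Kaj,K22}. The second is Wright's reduction of graphs of given cycle rank to finitely many kernels \cite{W}. The closest use of kernels is by Hainzl and de Panafieu \cite{HP}. Extending the work of Enriquez and M\'enard \cite{EM}, they counted single closed walks of given excess on trees. Here the number of walks is arbitrary, and we need a way to check that operations on the walks keep $G$ a tree.

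Throughout this section the chains of a diagram may have different lengths, unless they are counted by $N_{k,r}$ or $\pi_{p,j}$. If there are $Q$ corners, the defect is $r=Q+1-m$.

Every edge has two {\it ends}. The {\it link graph} $L$ is the multigraph whose nodes are the $2m$ ends and whose arcs are the $Q$ corners; a corner joins the two ends that meet at it. The vertices $v$ of $G$ correspond to the components $L_v$ of $L$, which we call {\it links}. Denoting the cycle rank by $\beta$, we have $\beta(L)=Q-2m+|V(G)|$. For a connected diagram this equals $r-\beta(G)$, so
$$
\beta(L)\le r,\quad\hbox{with equality if and only if the diagram is of tree type.} \eqno(11)
$$

Tree-type diagrams are the same as isomorphism classes of tuples of walks that cover a tree and are connected through common edges. Indeed, the graph $G$ of the diagram defined by such a tuple is connected, has $m$ edges and maps onto a tree with $m+1$ vertices, so it coincides with this tree. In particular, a connected subfamily of the chains of a tree-type diagram is again of tree type.

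\subsection{Decomposition into primes}

A tree-type diagram is {\it prime} if $I-e$ is connected for every edge $e$.

\vs
{\bf Lemma 1.} {\it Every tree-type diagram is obtained in a unique way by gluing primes along edges so that the incidence graph of primes and edges is a tree. Every such gluing is of tree type, and its defect is the sum of the defects of the primes. Given primes with $m_1,\dots,m_s$ edges on disjoint sets of chains, the number of gluings is
$$
2^{s-1}m^{s-2}\prod_{i=1}^s m_i,\qquad m=1+\sum_{i=1}^s(m_i-1). \eqno(12)
$$}

{\it Proof.} Call two chains equivalent if, for every edge $e$, they lie in the same component of $I-e$. Consider a chain on a path of $I$ between two equivalent chains. In $I-e$ it remains connected to one of them, hence to both, so it belongs to their class. Therefore each class is a prime diagram.

If the incidence graph of classes and edges had a cycle, no edge would separate the classes on this cycle. So this graph is a tree. Conversely, if primes are glued in the pattern of a tree, then they are the equivalence classes of the result. In this case $G$ is a tree, being built from trees by successive gluings along one edge. The defects add because $Q$ and $m-1$ do.

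Up to the factor $2^{s-1}$ for the directions, (12) is Theorem 3 of \cite{K22}. It also follows from the bipartite Pr\"ufer code: the complete bipartite graph on $s+m$ nodes has $m^{s-1}(m-1)!/\prod(m_i-1)!$ spanning trees with degrees $m_1,\dots,m_s$ on the first side. Multiply by $\prod m_i!$ to assign the edges of each prime to its arcs, and divide by $m!$ to forget the labels on the second side. \hfill$\Box$

\vs
Let $\pi_{p,j}$ be the number of primes of defect $j$ made of $p$ chains of length $q$. Such a prime has $(q-1)p+1-j$ edges. Put $x=2(q-1)z$ and
$$
B_j=\sum_{p\ge1}\pi_{p,j}\frac{z^p}{p!},\qquad
R_j=2\sum_{p\ge1}\big((q-1)p+1-j\big)\,\pi_{p,j}\frac{z^p}{p!}. \eqno(13)
$$
The only prime of defect 0 is a single chain without gluings, so $mR_0=2mqz=Mx$. The number (12) equals $(2m^2)^{-1}\prod(2mm_i)$, and $m$ is fixed by $k$ and $r$. The exponential formula therefore gives
$$
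N_{k,r}=\frac{k!\,(2q-2)^k}{2m^2}\,[x^k]\,e^{Mx}\Phi(x),\qquad
\Phi=[u^r]\exp\Big\{m\sum_{j\ge1}R_ju^j\Big\}. \eqno(14)
$$
Since $[x^k]e^{Mx}\Phi=M^k\la\Phi\ra/k!$, this is relation (6). Relation (7) follows from (13) and $z\,d/dz=y(1+y)\,d/dy$. It remains to find $B_j$.

\subsection{Cores}

A {\it core} is a prime in which all multiplicities are at least 2. The first and the last steps of a chain are {\it terminal}, and a chain of length 2 is {\it short}.

\vs
{\bf Lemma 2.} {\it (a) In a core, $I$ has no bridges, so all chains have length at least 2. Every step is adjacent to a corner that lies on a cycle of $L$.

(b) Contracting all steps of multiplicity one turns a prime of defect $j\ge1$ into a core of defect $j$. Suppose that chain $i$ of a core has length $\ell_i$ and that $b_i$ of its corners are bridges of $L$. Then the number of primes with this core and with chain lengths $q_i\ge\ell_i$ is $\prod_i\binom{q_i-\ell_i+b_i+1}{b_i+1}$.}

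\vs
{\it Proof.} (a) If a step on an edge $e$ were a bridge of $I$, then deleting $e$ would separate its chain from the chain of another step on $e$. Now detach a step from its edge and make it a new edge. The diagram stays connected and its defect drops by one. If no corner adjacent to this step lay on a cycle, all cycles of $L$ would survive, contrary to (11).

(b) Contracting a step of multiplicity one deletes a leaf of $I$. This changes neither the defect nor the connectedness of the graphs $I-e$. No chain disappears, because $j\ge1$. The ends of the contracted edge have degree at most one in $L$, so all cycles of $L$ survive. By (11) the result is of tree type.

Conversely, inserting a step of multiplicity one at a corner replaces an arc of $L$ by two pendant arcs. By (11) the result is of tree type exactly when this corner is a bridge. Inserting a step at an extremity of a chain only adds a pendant arc and an isolated node, and is always allowed. The allowed insertions do not change the cycles of $L$. Thus the $q_i-\ell_i$ new steps are distributed freely among $b_i+2$ places. \hfill$\Box$

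\vs
From now on we consider cores up to isomorphisms that may permute and reverse the chains. A core $\Gamma$ with $p$ chains has $2^pp!/|\Aut\Gamma|$ versions with numbered oriented chains. Hence, for $j\ge1$,
$$
B_j=\sum_{\Gamma}\frac1{|\Aut\Gamma|}\prod_{i}\xi_{\ell_i,b_i},\qquad
\xi_{\ell,b}=\frac{x}{q-1}\binom{q-\ell+b+1}{b+1}, \eqno(15)
$$
where the sum runs over the cores of defect $j$. Here and below, this binomial coefficient is read as zero when $\ell>q$. By Lemma 2(a) a short chain has $b=0$, so its weight is $\xi_{2,0}=x$.

If $j=1$, then $I$ is a cycle. All $p$ chains are short and their corners form one cycle of $L$. There is one such core for each $p\ge1$, with $2p$ automorphisms. Therefore $B_1=-\frac12\log(1-x)$ and $R_1=(q-1)y$.

\subsection{Kernels}

Let $j\ge2$. The graph $I$ of a core has no leaves and satisfies $\sum(\deg-2)=2j-2$. Its arcs therefore split into at most $3j-3$ {\it threads}. A thread is a path, possibly closed, whose inner nodes have degree 2 and whose extreme nodes have degree at least 3.

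We call the core a {\it kernel} if no edge of multiplicity two carries two terminal steps of which at least one belongs to a short chain. For a kernel $K$, let $p=p(K)$ be the number of chains and $f=f(K)$ the number of threads that contain a terminal step.

\vs
{\bf Lemma 3.} {\it The set ${\cal K}_j$ of kernels of defect $j\ge2$ is finite, $p\le f\le3j-3$ for each of them, and
$$
B_j=\sum_{K\in{\cal K}_j}\frac{\prod_i\xi_{\ell_i,b_i}}{|\Aut K|\,(1-\xi_{2,0})^{f}}
=\sum_{K\in{\cal K}_j}\frac{y^p(1+y)^{f-p}}{|\Aut K|\,(q-1)^p}\prod_{i=1}^p\binom{q-\ell_i+b_i+1}{b_i+1}. \eqno(16)
$$}

{\it Proof.} Let $\sigma$ be a terminal step of a core, lying on an edge $e$. Move $\sigma$ to a new edge $e'$. Then add a short chain on $e'$ and $e$ whose corner joins the new position of the corner of $\sigma$ to its old position. We call this operation an insertion.

In $L$, an insertion subdivides an arc and adds an isolated node. In $I$, it replaces the arc $\sigma$, which is not a bridge, by a path of three arcs. By (11) the result is a core of the same defect. The numbers $b_i$ of the old chains are unchanged.

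Conversely, let an edge $e'$ of a core violate the definition of a kernel. Its two steps belong to different chains, since $j\ge2$. Each of them has a single corner, which lies on a cycle of $L$. So both corners are at the same end of $e'$, and an insertion can be undone at $e'$. The same description of $I$ and $L$ shows that the result is a core.

The terminal steps of a thread are consecutive in it. By the preceding paragraph their corners form a path of $L$ with inner nodes of degree 2. Any insertion in this thread lengthens this path by one arc, and the result does not depend on where it is made. Thus a core is determined by a unique kernel $K$ and by the numbers of insertions in its $f$ threads with terminal steps. More precisely, the cores with kernel $K$ correspond to the orbits of $\Aut K$ on ${\mathbb Z}_{\ge0}^f$, and their automorphism groups are the stabilizers. Each insertion has weight $\xi_{2,0}=x$, so (15) gives (16).

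A thread of a kernel cannot contain three consecutive terminal steps. There are $2p$ terminal steps in all, whence $p\le f\le3j-3$. Since also $\sum(\ell_i-2)\le2j-2$, the set ${\cal K}_j$ is finite. \hfill$\Box$

\vs
{\it Proof of Theorem 1.} Relations (6) and (7) are proved above, and Lemma 3 gives the bound on the degree. Relation (9) is the case $r=1$, $M=qk$ of (6).

The identity $\la xF'(x)\ra=\la(k-Mx)F(x)\ra$ holds for monomials and hence for all series. Taking $F=y^i(1+y)$, we get
$$
(i+1)\la y^{i+2}\ra=(k-i)\la y^i\ra+(k-M-2i-1)\la y^{i+1}\ra,\qquad i\ge0. \eqno(17)
$$
As $m$ and $M$ are linear in $k$, this reduces (6) to (8).

It remains to list ${\cal K}_2$. A connected bridgeless graph of cycle rank 2 is a theta graph or a figure eight. We write walks as sequences of vertices and use the fact that $G$ is a tree. For the theta graph there are three cases.

1) Both nodes of degree 3 are edges. Each thread contains exactly one short chain, and we get three copies of the walk $012$.

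2) They are a chain and an edge. Both terminal steps of the chain must lie on this edge, so the walk is $0101$.

3) Both are chains. Each covers three distinct edges, and the first and the last edges of one belong to the other. We get two copies of $0123$.

For the figure eight, primality forces the central node to be a chain of length 4. Each of its terminal steps shares an edge of multiplicity two with another of its steps. Steps 1 and 3 cannot be paired, because step 2 would then lie on the same edge; the same holds for steps 2 and 4. This leaves $01020$ and $01210$. Altogether we have five kernels:
$$
\begin{array}{c|ccccc}
K&3\times012&0101&2\times0123&01020&01210\\ \hline
(\ell_i,b_i)&(2,0)&(3,0)&(3,0)&(4,1)&(4,0)\\
f&3&2&2&2&1\\
|\Aut K|&12&2&4&2&2
\end{array}
$$
Substitution into (16) gives (10). \hfill$\Box$

\section{Tree-type diagrams with growing defect}

Put $P(\lambda)=e^\lambda-1-\lambda$ and, for $0<x<1$,
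$$
\gamma(x)=\max_{\lambda>0}\Big\{\frac{\lambda^2}{2x}-P(\lambda)\Big\}. \eqno(18)
$$
This function is positive and continuous. The maximum is attained at the positive root of $\lambda=x(e^\lambda-1)$. We also put
$$
\gamma_q=\gamma(1/q),\qquad \kappa_q=R_2\Big(\frac1{q-1}\Big)-\frac{q(q-2)}{2(q-1)}.
$$
Finally, let $\theta_*=0.7968\ldots$ be the positive root of $1-\theta=e^{-2\theta}$, and let $\tau_*=1/(\theta_*(1-\theta_*))=6.176\ldots$

\vs
{\bf Theorem 2.} {\it Fix $q\ge2$, let $k\to\infty$ and $r=r(k)$, and put $m=(q-1)k+1-r$.

(i) If $\limsup r^2/(\gamma_qm)<\tau_*$, then
$$
N_{k,r}=(1+o(1))\ 2^{k-1}q^k\,\frac{m^{k+r-2}}{r!}\ e^{\kappa_qr^2/m}. \eqno(19)
$$

(ii) If $r^2/(\gamma_qm)\to\tau\in[\tau_*,\infty)$ and $\theta=\frac12(1+\sqrt{1-4/\tau})$, then
$$
N_{k,r}=2^{k-1}q^k\,\frac{m^{k+r-2}}{r!}\,\Big(\frac{e^{-2\theta}}{1-\theta}+o(1)\Big)^r.
$$
For $\tau>\tau_*$ we have $e^{-2\theta}>1-\theta$, so (19) fails.

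(iii) If $r/\sqrt k\to\infty$ and $r=o(k)$, then $N_{k,r}=2^{k-1}q^km^{k-2}\,r!\,\gamma_q^{-r}e^{o(r)}$.

(iv) If $r/k\to\rho\in(0,1)$ and $\omega=q(q-1-\rho)/(q-1)$, then
$$
\Big(\frac{N_{k,r}}{k!\,r!}\Big)^{1/k}\to\ 2(q-1)\min_{0<x<1}\frac{e^{\omega x}}{x\,\gamma(x)^\rho}.
$$

(v) If $r/k\to\rho\in[1,q-1)$, then
$$
\frac{\log N_{k,r}}{k\log k}\to1+\min\Big\{\frac{1+\rho}2,\ \Big\lfloor\frac q2\Big\rfloor\Big\}.
$$
Remark.} For $q=2$ we have $\kappa_2=5/6$ and $\gamma_2=0.322\ldots$, so the threshold is near $r=1.41\sqrt k$. The proof shows that below the threshold almost all diagrams consist of primes of defect at most 2. In (ii), the exponential order is attained by diagrams in which one prime, whose core is a star, carries the fraction $\theta\ge\theta_*$ of the defect.

\subsection{Primes of large defect}

We write $\hat B_j(x)$ and $\hat R_j(x)$ for the series (13) regarded as functions of $x$. They have non-negative coefficients and converge for $|x|<1$. The letter $C$ denotes constants that do not depend on $j$, $k$ and $r$. We use the inequality
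$$
\sum_{j_1+\dots+j_s=j,\ j_i\ge1}\ j_1!\cdots j_s!\le4^{s-1}(j-s+1)!\le\frac{4^{s-1}j!}{(s-1)!}, \eqno(20)
$$
which follows by induction on $s$ from $\sum_{i=1}^{l-1}i!\,(l-i)!\le4(l-1)!$.

Given $x$, let $\lambda$ be the maximizer in (18) and put
$$
\Lambda=\frac{\lambda^2}{2x},\qquad \mu(x)=\frac{\Lambda}{\gamma(x)}=\frac{\lambda}{\lambda-2+2x}.
$$
The function $\mu$ is continuous and greater than 1. It tends to 1 as $x\to0$ and to infinity as $x\to1$.

\vs
{\bf Lemma 4.} {\it Fix $0<x<1$.

(a) For every $a>1/\gamma(x)$ there are $x'>x$ and $C$ such that $\hat R_j(x')\le Ca^jj!$ for all $j\ge1$.

(b) As $j\to\infty$, the term of degree $p=\lfloor\mu(x)j\rfloor$ of the series $\hat R_j(x)$ is at least $j!\,\gamma(x)^{-j}e^{-o(j)}$.}

\vs
{\it Proof.} (a) It suffices to show that $\hat B_j(x)\le Ca^jj!$. Indeed, by continuity of $\gamma$ this bound then holds at some $x''>x$ as well. By (13), $\hat R_j(x')\le2(q-1)x'\hat B_j'(x')\le C\hat B_j(x'')$ for a fixed $x'\in(x,x'')$.

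There is a constant $D\ge1$ such that every chain in (15) has weight at most $x^{\ell-1}D^{\ell-2}$. So we may give the weight $x$ to each corner and $D$ to each non-terminal step.

Consider a core. A vertex of $G$ that carries no corner is a leaf, so the vertices that carry corners form a subtree $T$. Put $\beta_v=\beta(L_v)$. Then $\sum\beta_v=j$; let $s$ be the number of positive terms. A vertex of $T$ with $\beta_v=0$ has at least two neighbours in $G$, and by Lemma 2(a) all of them have positive $\beta$. Once $T$ is rooted, such a vertex has a child with positive $\beta$. Hence $T$ has at most $2s$ vertices.

In the links of the vertices of $T$, mark the nodes that are ends of edges of $T$. A marked node has degree at least 1. The degree of an unmarked node is the multiplicity of its edge, so it is at least 2. The core is determined by these links, the pairing of the marked nodes and, for each edge of $T$, a partial matching of the half-arcs at its two ends. The matched pairs are the non-terminal steps. If the two ends have degrees $h$ and $h'$, the total weight of the matchings is
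$$
\sum_i\binom hi\binom{h'}i\,i!\,D^i\le(2D)^{h+h'}\sqrt{h!\,h'!}.
$$
We therefore forget the matchings and give a marked node of degree $h$ the weight $(2D)^h\sqrt{h!}$. The exponential generating function $W(t)=\sum_{h\ge1}(2Dt)^h/\sqrt{h!}$ of these weights is entire.

A core $\Gamma$ with $Q$ corners has $2^QQ!/|\Aut\Gamma|$ versions with numbered oriented corners. In each of them, $T$ can be made a rooted plane tree, and for a given root this is done in $\prod\chi_v!$ ways, where $\chi_v$ is the number of children of $v$. Consequently $\hat B_j(x)$ is bounded by a sum, over plane trees and over the numbers $\beta_v$, of a product of factors, one for each vertex.

Let us estimate the factor of a vertex with $\chi$ children, $d\le\chi+1$ neighbours in $T$ and cycle rank $\beta$. Note that $d+\beta\ge1$. If its link has $w$ unmarked nodes, then it has $g=w+d+\beta-1$ arcs. We distribute the $2g$ half-arcs among the nodes and drop the condition of connectedness. Since $(2g)!\le4^gg!^2$ and $\Lambda-P(\lambda)=\gamma(x)$, the factor is at most
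$$
\frac1{\chi!}\sum_{w\ge0}\frac{x^g\,(2g)!}{2^gg!}\,[t^{2g}]\frac{W(t)^dP(t)^w}{w!}
\le\frac{W(\lambda)^d}{\chi!}\sum_{w\ge0}\frac{g!}{w!}\,\frac{P(\lambda)^w}{\Lambda^g}
=\frac{\Lambda\,W(\lambda)^d\,(d+\beta-1)!}{\chi!\ \gamma(x)^{d+\beta}}.
$$
Write $a=(1+\varepsilon)/\gamma(x)$. We have
$$
\frac{(d+\beta-1)!}{\chi!}\le\beta!\binom{\chi+\beta}{\beta}\le\beta!\,(1+\varepsilon)^\beta(1+1/\varepsilon)^\chi,
$$
so the factor is at most $C^{\chi+1}a^\beta\beta!$. There are at most $C^s$ plane trees with at most $2s$ vertices, $s$ of which are distinguished. By (20),
$$
\hat B_j(x)\le a^j\sum_{s\ge1}C^s\,\frac{4^{s-1}j!}{(s-1)!}=O(a^jj!).
$$

(b) Take a 2-connected simple graph with $p$ edges and $w=p-j+1$ vertices. Regard its vertices as the edges of a star and its edges as short chains through the centre. This gives a core of defect $j$ with the same automorphism group. By (15), the term in question is at least $x^p\,T(w,p)/w!$, where $T(w,p)$ is the number of labelled 2-connected graphs with $w$ vertices and $p$ edges.

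We use the following weak form of a theorem of Kemkes, Sato and Wormald \cite[Theorem 2(b)]{KSW}. If $\lambda>0$ is fixed, $w\to\infty$ and $2p/w\to\lambda(e^\lambda-1)/P(\lambda)$, then
$$
T(w,p)=(2p-1)!!\ P(\lambda)^w\,\lambda^{-2p}\,e^{o(w)}.
$$
In our case $p\sim j\Lambda/\gamma(x)$ and $w\sim jP(\lambda)/\gamma(x)$, so the condition holds with our $\lambda$. By Stirling's formula,
$$
\frac{x^p\,T(w,p)}{w!}=\Big(\frac p{e\Lambda}\Big)^p\Big(\frac{eP(\lambda)}w\Big)^we^{o(j)}
=\Big(\frac j{e\gamma(x)}\Big)^je^{o(j)}.
$$
This proves the lemma. \hfill$\Box$

\subsection{Proof of Theorem 2}

In cases (i)--(iv) we have $m\to\infty$. Fix $x_0\in(0,1)$ and $a>1/\gamma(x_0)$, and let $x$ be close to $x_0$. Put $J=\lceil\log^2m\rceil$ and split the series $\Phi$ of (14) as follows:
$$
\Phi=E_r+\sum_{J<j\le r}E_{r-j}H_j,\qquad
E_i=[u^i]\,e^{m\sum_{1\le l\le J}\hat R_lu^l},\qquad H_j=[u^j]\,e^{m\sum_{l>J}\hat R_lu^l}. \eqno(21)
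$$
Lemma 4(a), applied with a slightly smaller $a$, gives $m\hat R_l(x)\le a^ll!$ for $l>J$ and large $m$. Together with (20) this yields the first of the estimates
$$
H_j(x)\le Ca^jj!,\qquad\sum_{l=i}^J\hat R_l(x)v^l=O(v^i)\quad\hbox{for }i=1,2,3,\quad 0\le v\le\frac1{2aJ}. \eqno(22)
$$
The second holds because the terms $l!\,(av)^l$, $l\le J$, decrease at least geometrically with ratio $1/2$.

In cases (i)--(iii) we take $x_0=1/q$ and evaluate all series at
$$
x_k=\frac kM=\frac1q\Big(1+\frac{r-1}m\Big).
$$
If a non-zero series $F$ has non-negative coefficients, then by (5)
$$
\la F\ra=F(x_k)\ {\mathbb E}\,\frac{(k)_\nu}{k^\nu}\le F(x_k), \eqno(23)
$$
where the random variable $\nu$ has the generating function $t\mapsto F(x_kt)/F(x_k)$.

\vs
{\it Upper bounds for $r=O(\sqrt m)$.} We have
$$
\hat R_1(x_k)=1+\frac q{q-1}\cdot\frac{r-1}m+O\Big(\frac{(r+1)^2}{m^2}\Big). \eqno(24)
$$
Put $v=r/(m\hat R_1)$. Expanding $e^{m\hat R_1u}$ and using $1/(i-l)!\le r^l/i!$, we get for $i\le r$
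$$
E_i\le\frac{(m\hat R_1)^i}{i!}\exp\Big\{m\sum_{l=2}^J\hat R_lv^l\Big\}\le C\,\frac{m^i}{i!}.
$$
In the same way, the terms of $E_r$ that contain some $\hat R_l$ with $l\ge3$ contribute $O(mv^3)\,m^r/r!=o(m^r/r!)$. By (22) and Stirling's formula,
$$
E_{r-j}H_j\le C\,\frac{m^{r-j}a^jj!}{(r-j)!}\le Cr\,\frac{m^r}{r!}\exp\{r\,h_{\tau'}(j/r)\},\qquad\tau'=\frac{ar^2}m, \eqno(25)
$$
where
$$
h_\tau(t)=t\log\tau+t\log t-(1-t)\log(1-t)-2t,\qquad0\le t\le1.
$$
Here $h_\tau(0)=0$ and $h'_\tau(t)=\log(\tau t(1-t))$. For $\tau>4$ the only local maximum other than $0$ is at $\theta=\frac12(1+\sqrt{1-4/\tau})$, and
$$
h_\tau(\theta)=-\log(1-\theta)-2\theta.
$$
This value increases with $\tau$ and vanishes at $\tau_*$. Letting $a$ decrease to $1/\gamma_q$, we obtain the upper bound in (ii).

\vs
{\it Case (i).} Choose $a$ and $\eta>0$ such that $\tau'\le\tau_*e^{-\eta}$ for large $k$. Then $h_{\tau'}(t)\le h_{\tau_*}(t)-\eta t\le-\eta t$, so the sum of (25) over $j>J$ is $o(m^r/r!)$. By (23),
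$$
\frac{r!}{m^r}\,\la\Phi\ra=\sum_{0\le l\le r/2}\frac{(r)_{2l}}{m^l\,l!}\,\big\la\hat R_1^{\,r-2l}\hat R_2^{\,l}\big\ra+o(1), \eqno(26)
$$
and the $l$-th term is at most $C^{l+1}/l!$.

Passing to a subsequence, assume that $r^2/m\to\alpha$. Fix $l$ and apply (23) to $F=\hat R_1^{\,r-2l}\hat R_2^{\,l}$. By (24), $F(x_k)\to e^{q\alpha/(q-1)}\hat R_2(1/q)^l$. The variable $\nu$ is a sum of $r-l$ independent variables with bounded second moments. All but $l$ of them are geometric with mean $1/(1-x_k)\to q/(q-1)$. Hence $\nu^2/k\to q^2\alpha/(q-1)$ in probability, and the expectation in (23) tends to $\exp\{-q^2\alpha/(2q-2)\}$. By dominated convergence, (26) tends to $e^{\kappa_q\alpha}$. This proves (19).

\vs
{\it Lower bounds in (ii) and (iii).} Take $j=\lfloor\theta r\rfloor$ in case (ii) and $j=r$ in case (iii). In $\Phi$ keep only the term $m\hat R_j\,(m\hat R_1)^{r-j}/(r-j)!$, and in $\hat R_j$ keep only the monomial given by Lemma 4(b) for $x=1/q$. We have $x_k\ge1/q$ and $\hat R_1(x_k)\ge1$. In (23), $\nu\le Cr$ with probability at least $1/2$, so the expectation is at least $\frac12e^{-O(r^2/k)}=e^{-o(r)}$. Therefore
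$$
\la\Phi\ra\ge\frac{m^{r-j}}{(r-j)!}\ j!\,\gamma_q^{-j}\,e^{-o(r)}.
$$
This is the required bound in (iii). In (ii) it equals $(m^r/r!)\exp\{rh_\tau(\theta)-o(r)\}$, as required.

\vs
{\it Upper bounds in (iii) and (iv).} Evaluating the exponential in (21) at $u=m^{-1/2}$ and using (22), we get $E_i\le m^{i/2}e^{O(\sqrt m)}$. The sequence $m^{(r-j)/2}a^jj!$, $0\le j\le r$, is log-convex. Since $r/\sqrt m\to\infty$, its largest term is the last one. Thus
$$
\Phi(x)\le a^rr!\,e^{o(r)}
$$
for $x$ close to $x_0$. With (23) this completes (iii). For (iv), apply $[x^k]e^{Mx}\Phi\le x_0^{-k}e^{Mx_0}\Phi(x_0)$ in (14), where $x_0\in(0,1)$ is arbitrary and $M/k\to\omega$.

\vs
{\it Lower bound in (iv).} Since $0<\rho<1$, there is $x_0\in(0,1)$ with $\omega x_0+\rho\mu(x_0)=1$. Put $p=\lfloor\mu(x_0)r\rfloor$, so that $k-p=Mx_0+o(k)$. Keeping in $\Phi$ only the monomial of degree $p$ of $\hat R_r$, we get from Lemma 4(b)
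$$
[x^k]\,e^{Mx}\Phi\ge x_0^{-k}\,\frac{(Mx_0)^{k-p}}{(k-p)!}\ r!\,\gamma(x_0)^{-r}e^{-o(k)}
=r!\,\Big(\frac{e^{\omega x_0}}{x_0\gamma(x_0)^\rho}\Big)^ke^{o(k)}.
$$
Comparison with the upper bound shows that $x_0$ is a minimizer, and (iv) follows.

\vs
{\it Case (v).} There are at most $4^m$ unlabelled trees with $m$ edges. A walk on a given tree is determined by $\lfloor q/2\rfloor+1$ oriented steps that cover its vertices. Hence $N_{k,r}\le C^kk^{(\lfloor q/2\rfloor+1)k}$.

Call a corner a reversal if its two steps lie on the same edge, and consider the diagrams with $b$ reversals. A walk on a tree is determined by its extremities and its successive points of reversal. So there are at most $C^kk^{2k+b}$ such diagrams.

We can also bound their number in another way. Choose a spanning tree on the set of chains and, for each adjacent pair, two glued steps with their relative direction. This can be done in at most $k^k(2q^2)^k$ ways. Draw the first chain from its first step, and then the others in an order fixed by the spanning tree, each one outwards from the step glued to its parent. Every corner is crossed once. It leads to a new edge $m-1$ times, it is a reversal $b$ times, and it leads to another edge already drawn $r-b$ times. Once the types of the corners are known, only the last type requires a choice, among at most $m$ edges. This gives the bound $C^kk^{k+r-b}$. Taking the geometric mean of the two bounds and summing over $b$, we get $N_{k,r}\le C^kk^{(3k+r)/2}$.

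For the lower bound put $w=\lfloor k/\log k\rfloor$. Let the first two steps of chain $i$, $1\le i<w$, run along edges $i$ and $i+1$ of a star with $w$ edges, and let its other steps be new edges. This diagram has defect 0. Each remaining chain starts at a leaf of the star, makes $d+1$ steps in the star, $0\le d\le q-1$, and then continues along new edges. It adds $d$ to the defect and can be chosen in $w^{1+\lfloor(d+1)/2\rfloor}$ ways. Different choices give different diagrams.

Put $d_0=2\lfloor q/2\rfloor-1$. If $\rho\le d_0$, use the values $d\in\{1,d_0\}$; otherwise use $d\in\{d_0,d_0+1\}$. Choose the proportions so that the total defect is $r+o(k)$. Since $0<\rho<q-1$, we can make it exactly $r$ by changing $o(k)$ of the values. The exponent obtained is $1+(1+\rho)/2$ in the first case and $1+\lfloor q/2\rfloor$ in the second. This matches the upper bounds and completes the proof. \hfill$\Box$

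\section{Tree-type diagrams with chains of unequal lengths}

Let the chains have lengths $q_1,\dots,q_k\ge1$, and let $N(q_1,\dots,q_k;r)$ be the number of tree-type diagrams with $m=\sum(q_i-1)+1-r$ edges. The case $r=0$ is Theorem 3 of \cite{K22}. Introduce variables $t_1,\dots,t_k$ and put
$$
\xi_{\ell,b}=2\sum_{i:\ q_i\ge\ell}\binom{q_i-\ell+b+1}{b+1}t_i,\qquad
\Delta=\sum_{i=1}^k(q_i-1)\,t_i\frac{\partial}{\partial t_i}. \eqno(27)
$$
Let ${\cal B}_0=\sum t_i$ and ${\cal B}_1=-\frac12\log(1-\xi_{2,0})$. For $j\ge2$, let ${\cal B}_j$ be the first sum in (16) taken with the weights (27).

\vs
{\bf Theorem 3.} {\it For all $q_1,\dots,q_k\ge1$ and $0\le r\le\sum(q_i-1)$,
$$
N(q_1,\dots,q_k;r)=\frac1{2m^2}\,[t_1\cdots t_k\,u^r]\exp\Big\{2m\sum_{j\ge0}u^j(\Delta+1-j)\,{\cal B}_j\Big\}. \eqno(28)
$$
In particular, with $Q_S=\sum_{i\in S}(q_i-1)$,
$$
N(q_1,\dots,q_k;1)=2^{k-1}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(|S|-1)!\ Q_S\ m^{k-|S|-1}\prod_{i\in S}(q_i-1)\prod_{i\notin S}q_i. \eqno(29)
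$$}

{\it Proof.} Lemmas 1 and 2 and the reduction to kernels hold for arbitrary lengths. They show that the coefficient of $\prod_{i\in S}t_i$ in ${\cal B}_j$ is the number of primes of defect $j$ on the set of chains $S$. The operator $\Delta+1-j$ multiplies this coefficient by $Q_S+1-j$, the number of edges of such a prime. Summing (12) over the partitions of the set of chains and over the defects of the parts gives (28).

For $r=1$, one part $S$ has defect 1 and all other parts are single chains. The coefficient of $\prod_{i\in S}t_i$ in ${\cal B}_1$ is $2^{|S|-1}(|S|-1)!\prod_{i\in S}(q_i-1)$, which gives (29). \hfill$\Box$

\section{Appendix. Limiting cumulants and small cases}

For completeness we recall the argument behind (3), which goes back to \cite{K08}. By multilinearity, $\Cum_k(Y_n^{(q)})$ is a sum over the $k$-tuples of walks in the complete graph. Each term is the joint cumulant of the indicators that these walks are present. By independence it vanishes unless the walks are connected through common edges.

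If they are connected and use $m$ distinct edges, the term equals $(c/n)^m(1+O(1/n))$. Indeed, every non-trivial partition in the moment-cumulant formula counts some edge at least twice. An isomorphism class of tuples on $w$ vertices has $(n)_w$ members, and $w\le m+1$ with equality only for trees. This proves (3). In the same way, Theorem 3 gives the limits of the joint cumulants of $Y_n^{(q_1)},\dots,Y_n^{(q_k)}$ divided by $n$.

As an example of (8), take $q=r=2$, so that $m=k-1$. Then $R_2=y^3/3+y^4/2$, and (17) gives
$$
N^{(2)}_{k,2}=\frac{2^{2k-3}m^{k-1}}3\Big((m+1)(m^2+12m+2)-m(m^2+13m+4)\sum_{p=1}^k\frac{(k)_p}{(2m)^p}\Big). \eqno(30)
$$
Small cases can be checked directly. The path with two edges carries six 2-step walks, and two of them cover both edges. Hence $N^{(2)}_{k,k-1}=(6^k-4^k)/2$. This gives $N^{(2)}_{2,1}=10$ and $N^{(2)}_{3,2}=76$, in agreement with (9) and (30). For $q=3$ and $k=r=2$, a direct count gives 46 diagrams on the path with three edges and 16 on the star, and Theorem 1 gives $N^{(3)}_{2,2}=62$.

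\end{document}
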